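\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\para}[1]{\par\vspace{2pt}\noindent\textbf{\textit{#1.}}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\cnf}[1]{|#1|_{\rm cnf}}
\newcommand{\dnf}[1]{|#1|_{\rm dnf}}
\newcommand{\lin}[1]{|#1|_{\rm lin}}
\newcommand{\bd}[1]{\partial^{+}(#1)}
\newcommand{\Mon}[2]{\mathcal{M}_{#1}(#2)}
\newcommand{\Wmon}[2]{\mathcal{W}^{\Pi}_{#1}(#2)}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\sct}{\mathrm{sc}}
\newcommand{\Learner}{\mathcal{L}}

\begin{document}

\title{Randomized Inference of Fenced CNF and Linear Invariants
in Polynomially Many SAT Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomized Inference of Fenced CNF and Linear Invariants}
\institute{}
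\maketitle

\begin{abstract}
An inductive invariant of a propositional transition system is
\emph{forwards fenced} if every state on its Hamming boundary is reachable
within a given number of steps. Feldman and Shoham showed that when such an
invariant exists, an invariant can be found with a number of SAT calls
polynomial in the number $n$ of variables, its CNF size, and its DNF size.
We remove the dependence on DNF size, which can be exponential in the other
two. Our algorithm is randomized, never errs, and takes an expected number of
SAT calls and other steps polynomial in $n$ and the CNF size alone. More
generally, it is polynomial in $n$ and $m$ when the fenced invariant is a
conjunction of $m$ \emph{linear inequalities}, even if it has neither a short
CNF nor a short DNF. The main tool is a variant of Bshouty's monotonization
that has short formulas and lets any equivalence-query learner run under the
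one-sided fence condition. We also show that, unless the polynomial hierarchy
collapses, no such result holds for forwards fenced invariants that have a
short DNF or are a disjunction of two inequalities.
\end{abstract}

\section{Introduction}

Learning theory has supplied much of what is known about the complexity of
safety verification~\cite{ICE,FISS20,FSSW21,FS22,FSsurvey}. This paper uses it
to enlarge the class of inductive invariants that can provably be inferred
with few calls to a SAT solver.

An \emph{inductive invariant} proves a system safe: it is a set of states that
contains the initial states, contains no bad state, and cannot be left by a
transition. Finding one is hard even with a SAT solver, and even when a short
one exists~\cite{LQ09,FISS20}, so upper bounds need an assumption about the
system. The \emph{fence condition} of Feldman, Sagiv, Shoham and
Wilcox~\cite{FSSW21} is such an assumption. In its forwards form, it asks that
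every state of an invariant $I$ that has a Hamming neighbor outside $I$ be
reachable in at most $s$ steps. It asks nothing of the other states of $I$.

To our knowledge, the strongest result under this condition is due to Feldman
and Shoham~\cite{FS22}. Building on Bshouty's monotone theory~\cite{Bsh95},
they find an invariant in $O(n^2\cdot\cnf{I}\cdot\dnf{I})$ SAT calls, where $n$
is the number of variables and $\cnf{I},\dnf{I}$ are the CNF and DNF sizes of
$I$. Asking both to be small is a serious restriction. The assertion that two
registers are equal has a short CNF but no short DNF, and the assertion that at
most half of the bits are set has neither.

\para{Inference of CNF and linear invariants}
We show that the DNF size is not needed. If there is a forwards fenced
invariant with $m$ clauses, a zero-error randomized algorithm finds an
invariant in an expected number of SAT calls and other steps polynomial in $n$
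and $m$. The same holds if the invariant is a conjunction of $m$ linear
inequalities over the bits of the state (Thm.~\ref{thm:main}). This class
includes cardinality constraints and polyhedra over integer registers. We give
a system on which our algorithm is polynomial and every run of the algorithm
of~\cite{FS22} is exponential (Example~\ref{ex:tokens}).

Unlike that algorithm, ours is randomized, and it also calls the SAT solver on
auxiliary formulas that do not mention the system. Without randomness we obtain
a polynomial number of checks if local computation is free, and a
subexponential time bound for CNF invariants of known polynomial size
(Corollary~\ref{cor:det}).

\para{Learning with a one-sided fence}
Bshouty, Cleve, Gavald\`a, Kannan and Tamon~\cite{BCGKT96} showed how to learn
any class of short formulas from labeled counterexamples, using randomness and
an NP oracle. The obstacle to applying this is that a counterexample to
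induction is not labeled: it does not say whether the candidate is too weak or
too strong~\cite{ICE,FISS20}. Earlier work obtained labels by assuming the
fence condition in both directions, or by using special learners whose
candidates stay on one side of $I$~\cite{FSSW21,FS22}. We show that the
forwards condition suffices to run an \emph{arbitrary} equivalence-query
learner (Thm.~\ref{thm:reduction}). The overhead depends on a geometric
parameter of $I$, which we bound by the number of clauses or inequalities.

\para{Monotonization along paths}
The algorithm of~\cite{FS22} builds its candidate from monotonizations, written
out in DNF; this is where $\dnf{I}$ enters. Whether a state $x$ is in the
monotonization with respect to $\sigma$ depends on all the shortest paths from
$\sigma$ to $x$. We look at only a few fixed paths: one for clauses, and $n$
for inequalities. The resulting operator increases formula size polynomially,
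and it keeps the property that the fence condition needs: if its output covers
the boundary of $I$, then it covers $I$ (Thm.~\ref{thm:cover}).

In summary, this paper contributes:
\begin{itemize}
\item an operator that weakens any formula so that containment of a fenced
invariant can be certified by bounded model checking (\S\ref{sec:paths});
\item a reduction from inference under the forwards fence condition to learning
from equivalence queries, and from it expected polynomial bounds for CNF and
linear invariants (\S\ref{sec:main});
\item lower bounds for forwards fenced invariants that have a short DNF and are
a disjunction of two inequalities, unconditional in a query model and
conditional on the polynomial hierarchy in general (\S\ref{sec:lower}).
\end{itemize}
Notation and the results we use are in \S\ref{sec:prelim} and
\S\ref{sec:background}. Earlier work is compared in \S\ref{sec:related}, and
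\S\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

There are $n\ge 2$ Boolean variables, and a \emph{state} is an element of
$\{0,1\}^n$. A formula also stands for the set of states that satisfy it. Two
states are \emph{neighbors} if they differ in exactly one coordinate. The
\emph{interval} $[\sigma,x]$ is the set of states that agree with $\sigma$ and
$x$ wherever these two agree.

\para{Systems and invariants}
A \emph{transition system} $(\Init,\delta,\Bad)$ consists of formulas for the
initial states, the transition relation, and the bad states. A set $I$ is an
\emph{inductive invariant} if $\Init\subseteq I$, $I\cap\Bad=\emptyset$, and
$x\in I$ implies $x'\in I$ for every transition $(x,x')$. Given a bound $s$, we
write $R$ for the set of states reachable from $\Init$ in at most $s$ steps.
Thus $\Init\subseteq R\subseteq I$ for every inductive invariant $I$.

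\para{SAT calls and cost}
An \emph{inductiveness check} of $\varphi$ asks for a \emph{counterexample to
induction}, that is, a transition $(x,x')$ with $x\in\varphi$ and
$x'\notin\varphi$. An \emph{$s$-BMC check} (bounded model checking~\cite{BMC})
of $\psi$ asks for a state in $R\cap\psi$. Each is one SAT call. We make no
assumption about which model the solver returns. As in~\cite{FS22}, every SAT
call counts as one step, and we do not charge for copying the formulas of the
system into a call. Charging for this would multiply our time bounds by a
polynomial in $s$ and the size of the system.

\para{Size measures}
We write $\cnf{I}$ and $\dnf{I}$ for the least number of clauses in a CNF for
$I$ and of terms in a DNF for $I$. A \emph{linear inequality} is a constraint
$w\cdot x\le\theta$ with $w\in\mathbb{R}^n$ and $\theta\in\mathbb{R}$. We write
$\lin{I}$ for the least number of linear inequalities whose conjunction defines
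$I$ on $\{0,1\}^n$. A clause says that a sum of literals is at least $1$, so
$\lin{I}\le\cnf{I}$.

\section{Background: Fences and Exact Learning}
\label{sec:background}

\subsection{The Fence Condition}

\begin{definition}[Fence Condition~\cite{FSSW21}]
The \emph{boundary} $\bd{I}$ is the set of states in $I$ that have a neighbor
outside $I$. An inductive invariant $I$ is \emph{$s$-forwards fenced} if
$\bd{I}\subseteq R$. It is \emph{$s$-backwards fenced} if every state of
$\bd{\neg I}$ reaches $\Bad$ in at most $s$ steps.
\end{definition}

The \emph{monotonization}~\cite{Bsh95} of a set $h$ with respect to a state
$\sigma$ is
\[
  \Mon{\sigma}{h}=\{x \mid [\sigma,x]\cap h\neq\emptyset\}.
\]
The algorithm CDNF-ITP of~\cite{FS22} starts from $\neg\Bad$. For each
counterexample to induction $(\sigma,\sigma')$ it conjoins a DNF for
$\Mon{\sigma}{R}$. If $I$ is $s$-forwards fenced, then each such $\sigma$ is
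outside $I$ and $\Mon{\sigma}{R}=\Mon{\sigma}{I}$. This leads to the theorem
that we improve.

\begin{theorem}[{\cite[Thm.~5]{FS22}}]
\label{thm:fs}
If $I$ is an $s$-forwards fenced inductive invariant, then CDNF-ITP finds an
inductive invariant with $O(\cnf{I})$ inductiveness checks and
$O(n^2\cdot\cnf{I}\cdot\dnf{I})$ $s$-BMC checks and time.
\end{theorem}

\subsection{Learning From Counterexamples}

A \emph{learner} with equivalence queries~\cite{Ang88} tries to identify an
unknown set of states $I$. It proposes a formula $h$, its \emph{hypothesis}. It
may then be given a \emph{positive counterexample} from $I\setminus h$ or a
\emph{negative counterexample} from $h\setminus I$, together with the label,
after which it proposes a new hypothesis. Counterexamples may depend on all the
hypotheses so far. Our learner uses the following sampler.

\begin{theorem}[\cite{BGP00}]
\label{thm:sample}
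There is a randomized algorithm with a SAT oracle that, given a satisfiable
Boolean circuit, outputs a uniformly distributed satisfying assignment in
expected polynomial time.
\end{theorem}

(The generator of~\cite{BGP00} may report failure, with probability bounded
away from~$1$; we repeat it until it succeeds.) We also use the standard fact
that majority, and any linear inequality with integer coefficients written in
binary, have formulas that can be constructed in polynomial time~\cite{Weg87}.

\section{Monotonization Along Paths}
\label{sec:paths}

This section introduces the operator from which our candidates are built. An
\emph{order} is a permutation $\pi$ of $\{1,\dots,n\}$. For states $\sigma,x$
and $0\le j\le n$, let $\pi_j(\sigma,x)$ be the state that agrees with $x$ on
the coordinates $\pi(1),\dots,\pi(j)$ and with $\sigma$ on the others. The
\emph{$\pi$-path} from $\sigma$ to $x$ is
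\[
  P_\pi(\sigma,x)=\{\pi_j(\sigma,x)\mid 0\le j\le n\}\ \subseteq\ [\sigma,x].
\]
It starts at $\sigma$ and ends at $x$, and consecutive states on it are equal
or neighbors. Throughout, $\Pi$ is a nonempty set of orders.

\begin{definition}[Path Monotonization]
For a set $h$ and a state $\sigma$,
\[
  \Wmon{\sigma}{h}=\{x\mid P_\pi(\sigma,x)\cap h\ne\emptyset
  \text{ for every }\pi\in\Pi\}.
\]
\end{definition}

\begin{theorem}
\label{thm:cover}
Let $h$ be a formula and $\sigma$ a state.
\begin{enumerate}
\item[(a)] $h\subseteq\Wmon{\sigma}{h}\subseteq\Mon{\sigma}{h}$, and a formula
for $\Wmon{\sigma}{h}$ of size $O(n\cdot|\Pi|\cdot|h|)$ can be constructed in
polynomial time.
\item[(b)] For every set $I$ with $\sigma\notin I$, if
$\bd{I}\subseteq\Wmon{\sigma}{h}$ then $I\subseteq\Wmon{\sigma}{h}$.
\end{enumerate}
\end{theorem}

The two outer sets in (a) would not serve our purpose. The formula $h$ is
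short, but it may cover $\bd{I}$ and still miss states in the interior of $I$.
The set $\Mon{\sigma}{h}$ satisfies (b), but its definition quantifies over an
interval, and an inductiveness check would have to negate that quantifier.

The proof starts from the observation, basic to~\cite{FSSW21}, that a path
enters a set through its boundary.

\begin{lemma}
\label{lem:enter}
If $\sigma\notin I$ and $P_\pi(\sigma,x)$ meets $I$, then it meets $\bd{I}$.
\end{lemma}
\begin{proof}
Take the least $k$ with $\pi_k(\sigma,x)\in I$. Then $k\ge1$, and
$\pi_{k-1}(\sigma,x)$ is a neighbor of this state outside $I$. \qed
\end{proof}

The other ingredient is that an initial segment of a $\pi$-path is a
$\pi$-path.

\begin{lemma}
\label{lem:prefix}
If $y\in P_\pi(\sigma,x)$, then $P_\pi(\sigma,y)\subseteq P_\pi(\sigma,x)$.
\end{lemma}
\begin{proof}
If $y=\pi_k(\sigma,x)$, then $\pi_j(\sigma,y)=\pi_{\min(j,k)}(\sigma,x)$ for
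every $j$. \qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:cover}]
(a) The inclusions follow from $x\in P_\pi(\sigma,x)\subseteq[\sigma,x]$. The
formula is
\[
  \bigwedge_{\pi\in\Pi}\ \bigvee_{j=0}^{n} h(\pi_j(\sigma,x)),
\]
where each disjunct is $h$ with some variables replaced by their values in
$\sigma$.

(b) Let $x\in I$ and $\pi\in\Pi$. By Lemma~\ref{lem:enter} there is
$y\in P_\pi(\sigma,x)\cap\bd{I}$. By assumption $y\in\Wmon{\sigma}{h}$, so
$P_\pi(\sigma,y)$ meets $h$. By Lemma~\ref{lem:prefix}, so does
$P_\pi(\sigma,x)$. Hence $x\in\Wmon{\sigma}{h}$. \qed
\end{proof}

\para{How many base points are needed}
Our algorithm conjoins path monotonizations with respect to several states
$\sigma$. Their number will be bounded by the following parameter.

\begin{definition}[Scatter Number]
A sequence $\sigma_1,\dots,\sigma_k$ of states outside $I$ is
\emph{$\Pi$-scattered} if $P_\pi(\sigma_i,\sigma_j)$ meets $I$ for all $i<j$
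and all $\pi\in\Pi$. The greatest length of such a sequence is $\sct_\Pi(I)$.
\end{definition}

The states of a scattered sequence are distinct, so $\sct_\Pi(I)$ is finite.
For clauses, any single order suffices to make it small.

\begin{lemma}
\label{lem:sc-cnf}
$\sct_\Pi(I)\le\cnf{I}$ for every nonempty $\Pi$.
\end{lemma}
\begin{proof}
Fix a shortest CNF for $I$. Among more than $\cnf{I}$ states outside $I$, two
falsify the same clause. They agree on the variables of that clause, so their
whole interval falsifies it, and no $\pi$-path between them meets $I$. \qed
\end{proof}

This argument fails for inequalities, since the interval between two states
that violate an inequality may contain states that satisfy it. There is still a
path that stays outside, and it can be found among $n$ orders that do not
depend on the coefficients. Let $\Rot$ be the set of the $n$ cyclic orders
$(r+1,\dots,n,1,\dots,r)$ for $1\le r\le n$. The proof is an application of the
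classical cycle lemma argument~\cite{DM47,Spi56}.

\begin{lemma}
\label{lem:sc-lin}
If $w\cdot\sigma>\theta$ and $w\cdot x>\theta$, then for some $\pi\in\Rot$
every $z\in P_\pi(\sigma,x)$ has $w\cdot z>\theta$. Consequently,
$\sct_{\Rot}(I)\le\lin{I}$.
\end{lemma}
\begin{proof}
Put $S_j=\sum_{i\le j}w_i(x_i-\sigma_i)$ for $1\le j\le n$, so that
$w\cdot\sigma+S_n=w\cdot x$. Choose $r$ that minimizes $S_r$, and let
$\pi=(r+1,\dots,n,1,\dots,r)$. A state $z$ on the $\pi$-path is of one of two
kinds. Either it takes from $x$ the coordinates $r+1,\dots,j$ for some
$r\le j\le n$ (none if $j=r$), and then
\[
  w\cdot z=w\cdot\sigma+(S_j-S_r)\ \ge\ w\cdot\sigma>\theta .
\]
Or it takes from $x$ the coordinates $r+1,\dots,n$ and $1,\dots,j$ for some
$1\le j\le r$, and then
\[
  w\cdot z=w\cdot\sigma+(S_n-S_r)+S_j=w\cdot x+(S_j-S_r)\ \ge\ w\cdot x>\theta .
\]
For the consequence, write $I$ with $\lin{I}$ inequalities. In any longer
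sequence of states outside $I$, two states $\sigma_i,\sigma_j$ with $i<j$
violate the same inequality. By the first part, $P_\pi(\sigma_i,\sigma_j)$
misses $I$ for some $\pi\in\Rot$. \qed
\end{proof}

\section{Efficient Inference of CNF and Linear Invariants}
\label{sec:main}

We can now state the main result.

\begin{theorem}
\label{thm:main}
There are two randomized algorithms, one for each case below, with the
following guarantee. The input is a transition system and a bound $s$ for which
there is an $s$-forwards fenced inductive invariant $I$. Let $m\ge1$; neither
$I$ nor $m$ is given.
\begin{enumerate}
\item[(a)] If $\cnf{I}\le m$, an inductive invariant is found with $O(nm)$
inductiveness checks and $O(nm^2)$ $s$-BMC checks in expectation.
\item[(b)] If $\lin{I}\le m$, an inductive invariant is found with
$O(n^2m\log n)$ inductiveness checks and $O(n^3m^2\log n)$ $s$-BMC checks in
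expectation.
\end{enumerate}
In both cases the expected number of all SAT calls and other steps is
polynomial in $n$ and $m$. The output is always an inductive invariant, of the
form $\neg\Bad\wedge\psi$ for a formula $\psi$ of size polynomial in $n$ and
$m$.
\end{theorem}

\begin{example}
Split the state into two registers of $n/2$ bits, and let $I$ say that they are
equal. Then $\cnf{I}\le n$. No two states of $I$ are neighbors, so
$\dnf{I}=2^{n/2}$. For any system in which $I$ is a forwards fenced invariant,
Thm.~\ref{thm:fs} gives an exponential bound. Thm.~\ref{thm:main}(a) gives
$O(n^3)$ checks and polynomial time in expectation.
\end{example}

\begin{example}
\label{ex:tokens}
Let $n$ be even, and let $x_i=1$ mean that cell $i$ holds a token. Initially
exactly the first $n/2$ cells hold tokens. A transition moves a token to an
empty cell or discards a token. The only bad state has tokens in exactly the
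first $n/2+1$ cells. Every state with at most $n/2$ tokens is reachable, and
every other state reaches the bad state. So the only inductive invariant is
$I=\{x\mid\sum_i x_i\le n/2\}$. Its boundary consists of the states with
exactly $n/2$ tokens, so it is $(n/2)$-forwards fenced. As $\lin{I}=1$,
Thm.~\ref{thm:main}(b) gives expected polynomial time. In contrast, every run
of CDNF-ITP with $s\ge n/2$ writes at least $\binom{n}{n/2+1}-1$ terms
(Appendix~\ref{app:tokens}).
\end{example}

The proof has two parts: a reduction from inference to learning
(\S\ref{sec:reduction}), and a learner to plug into it (\S\ref{sec:learner}).

\subsection{From Learning to Inference With the Fence Condition}
\label{sec:reduction}

Alg.~\ref{alg:path} takes a set of orders $\Pi$ and a learner $\Learner$. It
keeps the learner's hypothesis $h$ and a sequence $A$ of \emph{anchors}, which
are states known to be outside $I$. The hypothesis itself is never checked for
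inductiveness. The candidate $\varphi$ is instead formed from the path
monotonizations of $h$ with respect to the anchors.

\begin{algorithm}[t]
\caption{Inference by path monotonization}
\label{alg:path}
\begin{algorithmic}[1]
\Procedure{Path-ITP}{$\Init,\delta,\Bad,s,\Pi,\Learner$}
  \If{$R\cap\Bad\ne\emptyset$} \Return \textbf{unsafe}
  \EndIf
  \State $A\gets$ the empty sequence;\quad
         $h\gets$ the first hypothesis of $\Learner$
  \Loop
    \State $\varphi\gets\neg\Bad\wedge\bigwedge_{\sigma\in A}\Wmon{\sigma}{h}$
    \If{there is $x\in R\cap\neg\varphi$} \label{ln:bmc}
      \State give $x$ to $\Learner$ as positive;\quad
             $h\gets$ its next hypothesis \label{ln:pos}
    \ElsIf{$\varphi$ has no counterexample to induction}
      \State \Return $\varphi$ \label{ln:ret}
    \Else
      \State let $(x,x')$ be a counterexample to induction \label{ln:cti}
      \If{$R\cap P_\pi(\sigma,x)=\emptyset$ for some $\sigma\in A$, $\pi\in\Pi$}
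          \label{ln:test}
        \State choose $z\in P_\pi(\sigma,x)\cap h$ \label{ln:pick}
        \State give $z$ to $\Learner$ as negative;\quad
               $h\gets$ its next hypothesis \label{ln:neg}
      \Else
        \State append $x$ to $A$ \label{ln:anchor}
      \EndIf
    \EndIf
  \EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

Line~\ref{ln:bmc} is one $s$-BMC check. Line~\ref{ln:test} is at most one
$s$-BMC check for each pair $(\sigma,\pi)$, on an explicit set of at most $n+1$
states.

\begin{theorem}
\label{thm:reduction}
Let $I$ be an $s$-forwards fenced inductive invariant and
$\kappa=\sct_\Pi(I)$. In every run of \textsc{Path-ITP}, each example given to
$\Learner$ is a correctly labeled counterexample for the target $I$, and
$|A|\le\kappa$. If $\Learner$ receives $M$ examples in the run, then the run
returns an inductive invariant after at most $M+\kappa+1$ iterations. Each
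iteration makes at most one inductiveness check and at most $1+\kappa|\Pi|$
$s$-BMC checks.
\end{theorem}

In the next two lemmas, $I$ is an $s$-forwards fenced inductive invariant. The
first shows that the check in line~\ref{ln:bmc} certifies $I\subseteq\varphi$,
although $I$ is unknown.

\begin{lemma}
\label{lem:over}
Suppose that all anchors are outside $I$. If $R\subseteq\varphi$, then
$I\subseteq\varphi$, and every counterexample to induction $(x,x')$ of
$\varphi$ has $x\notin I$.
\end{lemma}
\begin{proof}
For each anchor $\sigma$ we have
$\bd{I}\subseteq R\subseteq\varphi\subseteq\Wmon{\sigma}{h}$, so
$I\subseteq\Wmon{\sigma}{h}$ by Thm.~\ref{thm:cover}(b). Also
$I\subseteq\neg\Bad$, and hence $I\subseteq\varphi$. Now $x'\notin\varphi$
gives $x'\notin I$. Since $I$ is closed under transitions, $x\notin I$. \qed
\end{proof}

The state $x$ need not be a counterexample for the learner, since $\varphi$ is
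weaker than $\neg\Bad\wedge h$. The next lemma shows that we either find a
counterexample on a path to $x$, or can afford to make $x$ an anchor.

\begin{lemma}
\label{lem:step}
Suppose that $A$ is $\Pi$-scattered at the start of an iteration.
\begin{enumerate}
\item[(i)] If line~\ref{ln:pos} is reached, then $x\in I\setminus h$.
\item[(ii)] If line~\ref{ln:pick} is reached, then $z$ exists, and
$z\in h\setminus I$.
\item[(iii)] If line~\ref{ln:anchor} is reached, then $A$ followed by $x$ is
$\Pi$-scattered.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $x\in R\subseteq I\subseteq\neg\Bad$. As $x\notin\varphi$, there is
an anchor $\sigma$ with $x\notin\Wmon{\sigma}{h}$. By
Thm.~\ref{thm:cover}(a), $x\notin h$.

(ii) Since $x\in\varphi\subseteq\Wmon{\sigma}{h}$, the path $P_\pi(\sigma,x)$
meets $h$, so $z$ exists. The path misses $R$, hence $\bd{I}$, and it starts at
$\sigma\notin I$. By Lemma~\ref{lem:enter} it misses $I$, so $z\notin I$.

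(iii) The check in line~\ref{ln:bmc} found no state, so $R\subseteq\varphi$,
and $x\notin I$ by Lemma~\ref{lem:over}. The test in line~\ref{ln:test} failed,
so for all $\sigma\in A$ and $\pi\in\Pi$ the path $P_\pi(\sigma,x)$ meets $R$,
and therefore $I$. \qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:reduction}]
Since $R\subseteq I$, the algorithm does not return \textbf{unsafe}. The empty
sequence is scattered, so by Lemma~\ref{lem:step}(iii) and induction $A$ is
always scattered. Hence $|A|\le\kappa$, which also bounds the number of checks
per iteration. By parts (i) and (ii), the examples are correctly labeled
counterexamples. An iteration that does not return gives an example to
$\Learner$ or extends $A$, so there are at most $M+\kappa$ such iterations. At
line~\ref{ln:ret} we have $\Init\subseteq R\subseteq\varphi\subseteq\neg\Bad$,
and $\varphi$ is closed under transitions. It is thus an inductive invariant.
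\qed
\end{proof}

\subsection{The Learner}
\label{sec:learner}

We use the randomized halving algorithm of Bshouty et al.~\cite{BCGKT96}, and
include its analysis in the form that we need. A \emph{$b$-bit family of
constraints} assigns a set of states to each string in $\{0,1\}^b$, in such a
way that a formula for the set can be computed from the string in time
polynomial in $n$ and $b$.

\begin{lemma}[after~\cite{BCGKT96}]
\label{lem:learner}
For every $b$-bit family there is a randomized learner with a SAT oracle that
has the following properties whenever the target is a conjunction of $m\ge1$
constraints from the family, with $m$ unknown. However the counterexamples are
chosen, their expected number is at most $24bm$, and the expected total time is
polynomial in $n,b,m$. Every hypothesis has size polynomial in $n,b,m$.
\end{lemma}
\begin{proof}
The learner keeps the examples received so far and a number $r$, initially $1$.
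A string in $\{0,1\}^{br}$ describes a conjunction of $r$ constraints. Let $V$
be the set of these strings whose conjunction is consistent with all the
examples. Membership in $V$ is decided by a circuit of size polynomial in
$n,b,r$ and the number of examples.

To produce a hypothesis, the learner doubles $r$ as long as $V$ is empty, which
it tests by a SAT call. It then draws $k=8n+9$ independent uniform elements of
$V$ by Thm.~\ref{thm:sample}, and proposes the majority $h$ of the $k$
conjunctions. Constraints may be repeated, so $V$ contains a description of the
target once $r\ge m$. Hence $r<2m$ at all times, which bounds the size of $h$.

Call $h$ \emph{good} if at every state $x$, at least a quarter of $V$ gives $x$
the same value as $h$ does. For a fixed $x$, at most one truth value is given
by less than a quarter of $V$. By Hoeffding's inequality, the majority takes
that value with probability at most $e^{-2k/16}<e^{-(n+1)}$. A union bound over
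the $2^n$ states shows that, conditioned on any history, $h$ is good with
probability more than $1/2$.

Any counterexample to a good hypothesis removes at least a quarter of $V$. As
$(3/4)^3<1/2$, the set $V$ is empty after $3br$ such counterexamples with the
same $r$. The values of $r$ are powers of two below $2m$, and their sum is less
than $4m$. So fewer than $12bm$ good hypotheses ever receive a counterexample.
All hypotheses but the last receive one. The number $N$ of hypotheses is
therefore stochastically dominated by the number of tosses of a fair coin
needed to see $12bm$ heads. This gives $\mathbb{E}[N]\le24bm$, and every fixed
moment of $N$ is polynomial in $bm$. Given the history, the $i$-th hypothesis
takes expected time at most $p(n,b,m,i)$ for a fixed increasing polynomial $p$.
The expected total time is at most $\mathbb{E}[N\cdot p(n,b,m,N)]$, which is
polynomial. \qed
\end{proof}

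Real coefficients can be replaced by short integers. This is
classical~\cite{MTT61}; a proof is in Appendix~\ref{app:weights}.

\begin{lemma}
\label{lem:weights}
On $\{0,1\}^n$, every linear inequality is equivalent to one in which $\theta$
and all the $w_i$ are integers of absolute value at most $(n+1)!$.
\end{lemma}

\subsection{Overall Complexity}

\begin{proof}[of Thm.~\ref{thm:main}]
Run \textsc{Path-ITP} with the learner of Lemma~\ref{lem:learner}.

For (a), describe a clause by the set of its literals, so that $b=2n$, and let
$\Pi$ consist of one order. By Lemma~\ref{lem:sc-cnf}, $\kappa\le m$.

For (b), describe an inequality by $n+1$ signed integers that are long enough
for Lemma~\ref{lem:weights}, so that $b=O(n^2\log n)$, and let $\Pi=\Rot$. By
Lemma~\ref{lem:sc-lin}, $\kappa\le m$.

In both cases Thm.~\ref{thm:reduction} shows that the learner receives true
counterexamples for $I$, so Lemma~\ref{lem:learner} applies. The expected
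number of iterations is at most $24bm+m+1$. Each makes at most one
inductiveness check and $1+m|\Pi|$ $s$-BMC checks, which gives the stated
counts. The hypotheses have polynomial size and $|A|\le m$. By
Thm.~\ref{thm:cover}(a), the formula $\bigwedge_{\sigma\in A}\Wmon{\sigma}{h}$
has polynomial size, and each iteration takes polynomial time outside the
learner. The learner's own time and SAT calls are bounded by
Lemma~\ref{lem:learner}. \qed
\end{proof}

Randomness is used only inside the learner, so other learners give
deterministic bounds.

\begin{corollary}
\label{cor:det}
Suppose that there is an $s$-forwards fenced inductive invariant $I$.
\begin{enumerate}
\item[(a)] If computation between checks is not charged, deterministic
algorithms achieve the bounds of Thm.~\ref{thm:main} on inductiveness checks
and $s$-BMC checks in the worst case.
\item[(b)] Given $m\ge2$ with $\cnf{I}\le m$, a deterministic algorithm finds
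an inductive invariant in $2^{O(n^{1/3}\log n\log m)}$ SAT calls and time.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) In the proof of Lemma~\ref{lem:learner} a good hypothesis always exists.
Find one by exhaustive search. Then there are fewer than $12bm$
counterexamples.

(b) Klivans and Servedio~\cite{KS04} prove that a DNF with $m$ terms, and hence
also a CNF with $m$ clauses, is the sign of a polynomial of degree
$O(n^{1/3}\log m)$. So $I$ is a halfspace over the
$D=2^{O(n^{1/3}\log n\log m)}$ monomials of at most that degree. Maass and
Tur\'an~\cite{MT94} learn halfspaces over $\{0,1\}^D$ from equivalence queries,
deterministically, in total time polynomial in $D$, with halfspaces as
hypotheses. Use this learner in Thm.~\ref{thm:reduction}, with a single order
and Lemma~\ref{lem:sc-cnf}. \qed
\end{proof}

\begin{remark}[Backwards fence condition]
If $I$ is $s$-backwards fenced, then $\neg I$ is an $s$-forwards fenced
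invariant of the reversed system $(\Bad,\delta^{-1},\Init)$. As in~\cite{FS22},
we can run the algorithm on that system and negate its output. Hence the bounds
of Thm.~\ref{thm:main} hold for backwards fenced invariants that are a DNF with
$m$ terms, or a disjunction of $m$ linear inequalities.
\end{remark}

\begin{remark}[Comparison with CDNF-ITP]
When $\dnf{I}$ is small, Thm.~\ref{thm:fs} can be the better bound.
Interleaving the two algorithms gives the smaller of the two running times, up
to a constant factor. The number of calls that mention the system can also be
reduced directly. The statement that \emph{all} the paths in
line~\ref{ln:test} meet $R$ is a conjunction of BMC formulas over disjoint
variables, so it is one larger SAT call. If it is unsatisfiable, binary search
finds a path that misses $R$. In case (a), with $m=\cnf{I}\ge1$, the expected
number of calls that mention $\delta$ then becomes $O(nm\log(m+1))$. As
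$m\le2^n$, this is $O(n^2\cdot\cnf{I})$, which is the bound of
Thm.~\ref{thm:fs} with the factor $\dnf{I}$ deleted.
\end{remark}

\section{Hardness of Fenced DNF Invariants}
\label{sec:lower}

Thm.~\ref{thm:main} keeps one of the two size parameters of
Thm.~\ref{thm:fs}. In this section we show that it could not have kept the
other instead, and that its inequalities cannot be replaced by disjunctions of
two inequalities.

A \emph{$K$-query}, for $K\ge1$, is a SAT call on a formula that contains at
most $K$ occurrences of $\delta$, all positive, each applied to a pair of
copies of the state variables. Inductiveness checks are $1$-queries, and BMC
checks of depth at most $K$ are $K$-queries.

\begin{theorem}
\label{thm:lower}
Let $\mathcal{C}$ be the class of systems with a $0$-forwards fenced inductive
invariant that has a DNF with at most $3n/2$ terms and is also a disjunction of
two linear inequalities. Consider a randomized algorithm that returns an
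inductive invariant for every system in $\mathcal{C}$.
\begin{enumerate}
\item[(a)] Suppose it accesses $\delta$ only through $K$-queries. For every
even $n\ge4$ there are a system in $\mathcal{C}$ and a choice of solver answers
for which it makes $\Omega(2^{n/2}/K)$ queries in expectation.
\item[(b)] Suppose it is given the formulas of the system and a SAT oracle, and
runs in expected time polynomial in the size of the system. Then the polynomial
hierarchy collapses to its third level.
\end{enumerate}
\end{theorem}

The idea is to place a hard system on states that are isolated from each other
in the Hamming cube, and to make all the other states initial. The fence
condition then holds, but it gives no information.

Let $n=2N$, and read a state as two $N$-bit numbers $(u,v)$. Call it
\emph{legal} if $u+v=2^N-1$, that is, if $v$ is the bitwise complement of $u$.
We name a legal state by its $u$. For $1\le t\le2^N-1$, let $J_t$ consist of
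all illegal states and the legal states $u<t$. In both constructions, $\Init$
consists of all illegal states and the legal state $0$.

\begin{lemma}
\label{lem:J}
If $J_t$ is an inductive invariant of a system with these initial states, then
the system is in $\mathcal{C}$.
\end{lemma}
\begin{proof}
Every state outside $J_t$ is legal, and every neighbor of a legal state is
illegal. So $\bd{J_t}\subseteq\Init$, and $J_t$ is $0$-forwards fenced.

A state is illegal iff $u$ and $v$ agree in some bit, which is a DNF with $2N$
terms. The condition $u<t$ has one term for each bit that is $1$ in $t$: this
bit is $0$ in $u$, and the higher bits of $u$ and $t$ agree. So
$\dnf{J_t}\le3N$.

Finally, $J_t$ is the disjunction of
\[
  u+v\ge2^N \qquad\text{and}\qquad 2^N(u+v)+u\ \le\ 2^N(2^N-1)+t-1 ,
\]
both of which are linear in the bits. Indeed, the second holds whenever
$u+v\le2^N-2$, and on legal states the first fails and the second says $u<t$.
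\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:lower}]
(a) Let $\Bad$ be the legal state $2^N-1$. Let $\delta_*$ consist of the
transitions $u\to u+1$ between legal states, and let $\delta_t$ be $\delta_*$
without $t-1\to t$. Under $\delta_t$, the reachable states are exactly $J_t$,
and all other states reach $\Bad$. So $J_t$ is the only inductive invariant,
and the system is in $\mathcal{C}$ by Lemma~\ref{lem:J}.

Let the solver return the lexicographically first model. Fix the coins of the
algorithm and run it with $\delta_*$ for up to $q$ queries. The models returned
evaluate $\delta$ on at most $qK$ pairs of states in total. Suppose that
$(t-1,t)$ is not one of these pairs. Then each returned model is still a model
under $\delta_t$. Since $\delta$ occurs positively and
$\delta_t\subseteq\delta_*$, no query gains a model under $\delta_t$. So the
first $q$ answers are the same under $\delta_t$ as under $\delta_*$. An output
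produced after these answers is correct for at most one $t$.

For uniformly random $t$, the probability of finishing within $q$ queries is
therefore at most $(qK+1)/(2^N-1)$. For $q=\lfloor(2^N-3)/(2K)\rfloor$ this is
at most $1/2$. So for some $t$ the expected number of queries is at least
$(q+1)/2\ge(2^N-3)/(4K)$.

(b) We adapt the reduction from quantified Boolean formulas of~\cite{FISS20}.
Given a sentence $\exists y\in\{0,1\}^k\,\forall z\in\{0,1\}^\ell\,\psi(y,z)$,
let $N=k+\ell+1$. Write a legal state as $u=2^\ell y+z$ with $0\le z<2^\ell$
and $0\le y<2^{k+1}$. The bad states are the legal states with $y=2^k$. From a
legal state $(y,z)$ with $y<2^k$ there are transitions to all $(y,z')$ and, if
$\psi(y,z)$ is false, also to all $(y+1,z')$. There are no other transitions.
The formulas of this system can be written in polynomial time.

If the sentence is false, then every level $y<2^k$ can be left, so $\Bad$ is
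reachable and there is no inductive invariant. If it is true with witness
$y^*$, then level $y^*$ cannot be left. In that case $J_t$ with
$t=2^\ell(y^*+1)$ is an inductive invariant, and the system is in $\mathcal{C}$
by Lemma~\ref{lem:J}.

Run the algorithm for twice its expected time bound, and accept if it outputs a
formula that SAT calls confirm to be an inductive invariant. False sentences
are never accepted, and true ones are accepted with probability at least $1/2$.
Hence
$\mathrm{NP}^{\mathrm{NP}}\subseteq\mathrm{RP}^{\mathrm{NP}}
\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$.
The Karp--Lipton theorem~\cite{KL80} says that
$\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$ implies
$\mathrm{PH}=\Sigma_2^p$, and it holds relative to every oracle. Relative to
SAT, it gives $\mathrm{PH}=\Sigma_3^p$. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

\para{Upper bounds under the fence condition}
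The condition was introduced in~\cite{FSSW21} to analyze the model-based
variants~\cite{CIM12,BGKL13} of McMillan's interpolation
algorithm~\cite{McM03}. In the forwards direction, that paper gives polynomial
bounds for CNF invariants that are monotone or almost monotone. The closest
work to ours is~\cite{FS22}, which handles invariants with both a short CNF and
a short DNF; see~\cite{FSsurvey} for a survey. Thm.~\ref{thm:main}(a) covers
all these classes, at the price of randomization. We take two ideas
from~\cite{FS22}: keeping the candidate above $I$ so that counterexamples to
induction are negative, and using those counterexamples as base points, at most
one per clause. The fact that $\bd{I}\subseteq h$ and $\sigma\notin I$ imply
$I\subseteq\Mon{\sigma}{h}$ is from~\cite{FSSW22}, and
Thm.~\ref{thm:cover} refines it.

\para{Translating learners to inference}
In~\cite{FSSW21}, every learner with equivalence and membership queries is
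translated into an inference algorithm when \emph{both} fence conditions hold.
Under one condition, the translation there restricts the queries of the
learner. Thm.~\ref{thm:reduction} needs one condition and allows arbitrary
equivalence queries, though not membership queries. Its cost depends on the
scatter number. Thm.~\ref{thm:lower} shows that some such cost is unavoidable,
since short DNFs are learnable with an NP oracle~\cite{BCGKT96}. The learner of
\S\ref{sec:learner} is due to~\cite{BCGKT96}, and builds on the halving
algorithm~\cite{Ang88,Lit88} and on sampling with an NP
oracle~\cite{JVV86,BGP00}.

\para{Hamming geometry}
Paths that fix bits in a set order are familiar from hypercube
routing~\cite{Val82}. If paths are replaced by whole intervals, the scatter
number becomes the quantity $\mathit{ess}$ of \v{C}epek, Ku\v{c}era and
Savick\'y~\cite{CKS12}, a lower bound on CNF size that is studied further
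in~\cite{HK13}. Lemma~\ref{lem:sc-cnf} is their pigeonhole argument. Using
paths matters for inequalities: in Example~\ref{ex:tokens} the interval between
any two states with $n/2+1$ tokens meets $I$, whereas $\sct_{\Rot}(I)=1$.

\para{Linear invariants}
Conjunctions of inequalities have long been inferred over numeric domains, by
abstract interpretation~\cite{CH78}, constraint solving~\cite{CSS03} and
learning~\cite{SGHAN13}. Our setting is different: the state space is finite,
the transition relation is an arbitrary formula, and the inequalities are a
promise about an unknown invariant. Our output need not be a conjunction of
inequalities.

\para{Lower bounds}
Without the fence condition, inferring short invariants is hard for
$\Sigma_2^p$~\cite{LQ09,FISS20} and needs exponentially many Hoare
queries~\cite{FISS20}. Thm.~\ref{thm:lower} follows those results in spirit.
What it adds is that hardness persists under the forwards fence condition, for
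invariants with a linear number of terms.

\section{Conclusion}
\label{sec:conclusion}

Under the forwards fence condition, a short CNF is enough for inference in
expected polynomial time with a SAT solver, and so is a short list of linear
inequalities. A short DNF is not enough, unless the polynomial hierarchy
collapses. The upper bounds come from separating two tasks: a learner finds a
short description, and path monotonization turns each of its hypotheses into a
candidate whose failures can be interpreted.

We have not obtained a deterministic polynomial-time algorithm. By
Thm.~\ref{thm:reduction}, one for CNF invariants would follow from a
deterministic polynomial-time learner for CNF with a SAT oracle, and we know of
no such learner. Uniform sampling is also expensive in practice. Since the
reduction accepts any learner, it would be interesting to try it with heuristic
ones.

\appendix

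\section{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}

Let $T$ be the set of states that satisfy the inequality. Consider the
following system in the unknowns $(w,\theta)\in\mathbb{R}^{n+1}$:
\[
  w\cdot x-\theta\le0\quad(x\in T),\qquad
  w\cdot x-\theta\ge1\quad(x\in\{0,1\}^n\setminus T).
\]
There are finitely many states, so a positive multiple of the given
coefficients solves it. The rows $(x,-1)$ span $\mathbb{R}^{n+1}$, so the
solution polyhedron has a vertex. The vertex solves a nonsingular system
$B\xi=c$ of $n+1$ equations, with all entries of $B$ and $c$ in $\{0,\pm1\}$.
Multiplying it by $|\det B|\ge1$ gives another solution of the inequalities. By
Cramer's rule, each coordinate of this solution is, up to sign, the determinant
of an $(n+1)\times(n+1)$ matrix with entries in $\{0,\pm1\}$. It is therefore
an integer of absolute value at most $(n+1)!$. \qed

\section{The Cost of CDNF-ITP in Example~\ref{ex:tokens}}
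\label{app:tokens}

The invariant $I$ is unique and fenced. So CDNF-ITP ends with a formula for $I$
of the form $\neg\Bad\wedge\bigwedge_\sigma\Mon{\sigma}{I}$, where each $\sigma$
is outside $I$ and each $\Mon{\sigma}{I}$ has been written in DNF.

Let $\sigma$ have $t>n/2$ tokens. The state of $[\sigma,x]$ with the fewest
tokens is the bitwise conjunction of $\sigma$ and $x$. Hence $\Mon{\sigma}{I}$
says that at most $n/2$ of the $t$ cells occupied in $\sigma$ are occupied in
$x$. Consider the $\binom{t}{n/2}$ states that occupy exactly $n/2$ of these
cells and no others. They satisfy $\Mon{\sigma}{I}$, but the interval between
any two of them contains a state that does not. So any DNF for
$\Mon{\sigma}{I}$ has at least $\binom{t}{n/2}$ terms.

The number of states with exactly $n/2+1$ tokens that $\Mon{\sigma}{I}$
excludes is
\[
  \binom{t}{n/2+1}=\binom{t}{n/2}\cdot\frac{t-n/2}{n/2+1}\ \le\ \binom{t}{n/2}.
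\]
All $\binom{n}{n/2+1}$ such states must be excluded, and $\neg\Bad$ excludes
only one. The total number of terms is therefore at least
$\binom{n}{n/2+1}-1$.

\end{document}
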